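# Nearly Optimal Computing Budgets for Finding Simplest Good Designs under a Known Partial Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among the $g$ best of $k$ simulated designs, one often wants the $m$ simplest. It is frequently known in advance that some designs perform at least as well as others. We study how much simulation is needed when this knowledge is an arbitrary partial order. The noise is Gaussian with variance $\sigma^2$, the $g$-th and $(g+1)$-th performances differ by at least $\Delta\le\sigma$, and the worst-case error probability must be at most $\delta\le 1/8$. First, we define an integer $b$ from the order and $g$, and give a sequential procedure that finds all $g$ good designs with $O\big((\sigma/\Delta)^2\,b\,(\log(1/\delta)+\log^3k)\big)$ replications. Second, suppose that simpler is worse along the order and that at most $m$ designs share a complexity. Then every procedure for the $m$ simplest good designs needs $\Omega\big((\sigma/\Delta)^2\,b\log(1/\delta)\big)$ replications. Under these two conditions the minimax error exponent is therefore determined up to an absolute constant, for every order and every $g$. Third, under the same conditions and a known bound on the range of the performances, we obtain matching bounds at every $\delta\le 1/8$ for $F\ge2$ equally long chains with $F\le g\le k/2$. For $m=1$ we obtain them for every order at its hardest $g$.

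Keywords: **Simulation-based optimization, complexity preference, computing budget allocation, partial order, indifference zone.**

## I. Introduction

The complexity of a design often measures how much of some resource it uses, and the direction of the effect of that resource is often known. A sensor network with a larger sensing radius detects smoke no later than the same network with a smaller radius. Such facts order some pairs of designs before any simulation is run. Other pairs, such as two different deployments of the sensors, can be compared only by simulation. The prior knowledge is thus a partial order.

Jia, Zhou, and Chen [1] formulated the problem of finding the $m$ simplest designs among the top $g$, following work in which good designs are defined by a fixed threshold [2]. Their allocation for this problem aims to identify the whole top-$g$ set, and it uses no prior order. They left two questions open. One is how to use the knowledge that simpler is worse, or better. The other is how much can be gained from the fact that the selection may be correct even when the observed top-$g$ set is wrong.

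Existing studies cover special cases. Without an order, the worst-case budget for finding the top $g$ designs to tolerance $\Delta$ has order $k\Delta^{-2}\log(g/\delta)$ for bounded observations and $g\le k/2$ [3], [4]. The problem of finding any $m$ of them is studied in [5]. For a single chain and a known threshold, the task is noisy binary search [6]–[8]. For general problems with several correct answers, Degenne and Koolen [9] express the expected sample size on a fixed instance, as $\delta\to0$, by a max-min problem; see also [10]. That theory does not give the worst-case error under a hard budget. Without noise, Linial and Saks [11] showed how to search any partial order for a given value, and optimal selection algorithms are known for sorted columns and heaps [12], [13]. We know of no earlier characterization of the simulation budget for selection under a general partial order.

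There are three difficulties. The threshold between good and bad designs is unknown. The order may be very wide even though few designs matter for any one candidate set. And under a hard budget, early mistakes must be repaired without repeating the whole search.

We use the indifference-zone formulation of Bechhofer [14], rather than the posterior criterion of [1], with Gaussian noise, $\Delta\le\sigma$, and $\delta\le1/8$. Our contributions are as follows.

First, we define the *exchange number* $b$, which measures how many single exchanges can be made in a possible top-$g$ set. For every order and every $g$, one procedure finds the entire top-$g$ set with
$$O\Big(\frac{\sigma^2}{\Delta^2}\,b\,\big[\log(1/\delta)+\log^2k\,\log(2b)\big]\Big)$$
replications. It needs no bound on the performances.

Second, if simpler is worse along the order and at most $m$ designs share a complexity, then $\Omega\big((\sigma/\Delta)^2b\log(1/\delta)\big)$ replications are necessary. For such problems this answers both questions of [1] in the minimax sense. Knowing the order replaces the number of designs by $b$. Asking for only the $m$ simplest good designs, instead of all $g$, improves the worst-case error exponent by at most an absolute constant factor.

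Third, when the performances lie in a known interval of length between $2\Delta$ and $\Delta e^{\sigma/\Delta}$, we give a second pair of bounds. Under the same two conditions they match, up to constants and at every $\delta\le1/8$, in two cases. One is $F\ge2$ equally long chains with $F\le g\le k/2$, which is the structure of the sensor example in [1]. The other is any order at its hardest $g$, with $m=1$.

Several tools are borrowed. Running one search inside another is Megiddo's parametric search [15]. Using weights to tolerate wrong answers is standard in searching with errors [16]. Lemma 3 is in the spirit of the central elements of [11], though its statement and proof differ. Lemma 7 is a known form of noisy binary search [6], [7], proved here for completeness. Lemma 6 is a Gaussian counterpart of the noisy majority bound of [6], and our truncation of the number of replications resembles that in [17].

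Section II formulates the problem, Section III proves the results, Section IV gives examples, and Section V concludes.

## II. Problem Formulation

### A. Definitions of mSG and the Minimax Budget

Let $\Theta$ be a set of $k$ designs. Design $\theta$ has a known complexity $C(\theta)$ and an unknown performance $J(\theta)$, and smaller performance is better. Each replication of $\theta$ returns $J(\theta)$ plus independent $N(0,\sigma^2)$ noise. Write $J_{(1)}\le\dots\le J_{(k)}$ for the sorted performances, and fix $1\le m\le g<k$.

A partial order $\preceq$ on $\Theta$ is given. We call $J$ *admissible* if
$$\theta\preceq\theta'\ \Rightarrow\ J(\theta)\le J(\theta'),\qquad\text{and}\qquad J_{(g+1)}-J_{(g)}\ge\Delta .\tag{1}$$
The $g$ best designs are *good* and form the set $G$. The others are *bad*. As in [1], a set $S$ is an *mSG* if $S\subseteq G$, $|S|=m$, and no design in $G\setminus S$ is simpler than a design in $S$.

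A procedure chooses replications sequentially, possibly at random, and outputs a set $S$. Let $n(\theta)$ be the number of replications it gives to $\theta$. The *minimax budget* $T^*(\delta)$ is the least $T$ for which some procedure never uses more than $T$ replications and outputs an mSG with probability at least $1-\delta$ for every admissible $J$. We define $T_R^*(\delta)$ in the same way when $J$ is also known to take its values in a given interval of length $R\ge2\Delta$. Clearly $T_R^*\le T^*$.

Throughout, $\sigma$ and $\Delta$ are known, $0<\Delta\le\sigma$, and $0<\delta\le1/8$. Implied constants are absolute. The next two assumptions are used only for lower bounds.

*Assumption 1 (simpler is worse):* If $\theta\prec\theta'$, then $C(\theta)>C(\theta')$.

*Assumption 2:* At most $m$ designs have any one complexity.

### B. Definition of the Exchange Number

For a design or a set of designs $X$, let ${\downarrow}X$ contain the designs that are $\preceq$ some member of $X$, and define ${\uparrow}X$ symmetrically. A set $I$ is an *ideal* if ${\downarrow}I=I$. Between two nested ideals there are ideals of all intermediate sizes.

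Let $\mathcal I$ be the family of ideals of size $g$, and let $N=|\mathcal I|$. By (1), $G\in\mathcal I$. We assume $N\ge2$, since otherwise no simulation is needed. We write $I+z$ and $I-y$ for adding and removing one design.

For $I\in\mathcal I$, the *exchange graph* $H(I)$ is bipartite. One side consists of the maximal designs $y$ of $I$, and the other of the minimal designs $z$ of $\Theta\setminus I$. The pair $yz$ is an edge if $y\not\prec z$, or equivalently if $I-y+z\in\mathcal I$. The *exchange number* is
$$b=\max_{I\in\mathcal I}\ \max\{\text{largest degree in }H(I),\ \text{size of a largest matching in }H(I)\}.\tag{2}$$
Let $s$ be the largest integer such that some $H(I)$ contains the complete bipartite graph $K_{s,s}$. Let $w$ be the width of the order, that is, the size of a largest antichain. Each side of $H(I)$ is an antichain, so $s\le b\le w$. Part (i) below gives $s\ge1$.

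*Lemma 1:*

(i) If $I,I'\in\mathcal I$ differ, then $H(I)$ has an edge $yz$ with $y\notin I'$ and $z\in I'$.

(ii) An ideal of size $g+1$ has at most $b+1$ maximal designs. The complement of an ideal of size $g-1$ has at most $b+1$ minimal designs.

(iii) Under Assumptions 1 and 2, a design of least complexity in an ideal is maximal in that ideal, and a design of least complexity in $G$ belongs to every mSG.

*Proof:* (i) Take $y$ maximal in $I\setminus I'$ and $z$ minimal in $I'\setminus I$. Since $I'$ is an ideal, $y$ is maximal in $I$, $z$ is minimal outside $I$, and $y\not\prec z$.

(ii) Let $z$ be maximal in an ideal $E$ of size $g+1$. Every other maximal design of $E$ is a neighbor of $z$ in $H(E-z)$. The second statement is symmetric.

(iii) The first statement follows from Assumption 1. If an mSG omitted a simplest design $a$ of $G$, its $m$ members would all have complexity $C(a)$. Together with $a$, they would violate Assumption 2. ∎

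## III. Main Results

Subsection III-A treats every order and every $g$, up to an additive term. Subsection III-B gives bounds that can match at every confidence level.

### A. The Budget for an Arbitrary Order

We start with the lower bound. For an ideal $E$ and a maximal design $a$ of $E$, define
$$J_{E,a}=-\Delta\ \text{ on }E-a,\qquad J_{E,a}(a)=0,\qquad J_{E,a}=\Delta\ \text{ outside }E .\tag{3}$$
If $|E|=g$, this is admissible with $G=E$. If $|E|=g+1$, it is admissible with $G=E-a$. All our lower bounds use values in $[-\Delta,\Delta]$, so after a translation they apply to $T_R^*$.

Call two admissible performance functions *incompatible* if no set is an mSG for both. By the change-of-measure inequality of [18, Lemma 1 and Eq. (3)], a procedure with error probability at most $\delta$ satisfies
$$\sum_\theta \mathrm E_J[n(\theta)]\,\frac{(J(\theta)-J'(\theta))^2}{2\sigma^2}\ \ge\ \log\frac1{2.4\delta}\tag{4}$$
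whenever $J$ and $J'$ are incompatible.

*Lemma 2:* Under Assumptions 1 and 2, $\;T_R^*(\delta)\ge\dfrac{b\sigma^2}{4\Delta^2}\log\dfrac1{2.4\delta}$.

*Proof:* We find one $J$ and at least $b/2$ alternatives, each incompatible with $J$. They will differ from $J$ on pairwise disjoint sets, by at most $2\Delta$ at each design. Summing (4) over them proves the lemma. Let $I$ attain the maximum in (2).

*Case 1: some $z\notin I$ has degree $b$.* The ideal $E=I+z$ has $b+1$ maximal designs. Let $a$ be a simplest design of $E$. Take $J=J_{E,a}$, and take the alternatives $J_{E-y,a}$ for the $b$ maximal designs $y\ne a$. Under $J$ the design $a$ is bad. Under each alternative it belongs to every mSG, by Lemma 1(iii).

*Case 2: $H(I)$ contains a matching with $b$ edges, or a star with $b$ edges centered in $I$.* These edges have distinct ends outside $I$. Call an edge $yz$ *decisive* if the good sets $I$ and $I-y+z$ have no common mSG. Let $a$ be a simplest design of $I$, and let $z$ be minimal outside $I$.

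- If $C(z)\le C(a)$, every edge $yz$ is decisive, because $z$ is a simplest design of $I-y+z$.
- If $C(z)>C(a)$, then $a\not\prec z$ by Assumption 1. So $az$ is an edge, and it is decisive because $a$ belongs to every mSG of $I$.

Hence there are at least $b/2$ decisive edges that form either a star centered at some $y\in I$ or a matching. For a star, take $J=J_{I,y}$ and the alternatives $J_{I+z,y}$. For a matching, take $J=0$ on $I$ and $J=\Delta$ elsewhere, and let each alternative interchange the values at the two ends of one edge. ∎

We now build the allocation procedure. It keeps two positive weight functions $\alpha$ and $\beta$ on $\Theta$. A small $\alpha(\theta)$ records evidence that $\theta$ is good, and a small $\beta(\theta)$ records evidence that it is bad. The weight of a set is the sum over its members. Let
$$A=\min_{|X|=g+1}\alpha(X),\qquad B=\min_{|X|=k-g+1}\beta(X),\qquad r=2(b+1).$$
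The next lemma shows that $O(b)$ designs are enough to make progress on these sums, however wide the order is.

*Lemma 3:* At least one of the following holds.

(a) There is a list of $r$ designs, with repetitions allowed, such that the set $X$ of designs in any $r/2$ positions satisfies $\alpha({\downarrow}X)\ge A/4$ and $\beta({\uparrow}X)\ge B/4$.

(b) There is $I\in\mathcal I$ such that $\alpha({\downarrow}z)\ge A/4$ for every minimal $z$ outside $I$, and $\beta({\uparrow}y)\ge B/4$ for every maximal $y$ in $I$.

*Proof:* Start with copies $\alpha'=\alpha$ and $\beta'=\beta$ and an empty list. While the list is shorter than $r$, look for a design $\theta$ with
$$\alpha'({\downarrow}\theta)\ge \frac A{2r}\qquad\text{and}\qquad\beta'({\uparrow}\theta)\ge \frac B{2r}.$$
If there is one, append it. Then reduce $\alpha'$ inside ${\downarrow}\theta$ by a total of exactly $A/(2r)$, and $\beta'$ inside ${\uparrow}\theta$ by exactly $B/(2r)$, keeping both nonnegative. If the list is completed, any $r/2$ positions have removed $A/4$ from their set ${\downarrow}X$ and $B/4$ from their set ${\uparrow}X$. This gives (a).

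Suppose the construction stops early. Less than $A/2$ and $B/2$ have been removed. So any $g+1$ designs have $\alpha'$-weight above $A/2$, and any $k-g+1$ designs have $\beta'$-weight above $B/2$. Consider the ideal
$$I=\{\theta:\ \beta'({\uparrow}\theta)\ge B/(2r)\}.$$
Because the construction stopped, every $\theta\in I$ has $\alpha'({\downarrow}\theta)<A/(2r)$.

If $I$ contained an ideal $E$ of size $g+1$, Lemma 1(ii) would give $\alpha'(E)<(b+1)A/(2r)=A/4$, which is impossible. If $I$ were contained in an ideal $E$ of size $g-1$, the same lemma would give $\beta'(\Theta\setminus E)<B/4$, which is also impossible. Thus $|I|=g$.

Let $z$ be minimal outside $I$. The ideal $I+z$ has $\alpha'$-weight above $A/2$. It has at most $b$ maximal designs other than $z$. They lie in $I$, so their sets ${\downarrow}\theta$ carry less than $A/4$ in total. Hence $\alpha({\downarrow}z)\ge\alpha'({\downarrow}z)>A/4$. The argument for $y$ uses the complement of $I-y$ in the same way. ∎

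Put $\varepsilon=\Delta/4$. A *reading* $v(\theta)$ is an average of fresh replications of $\theta$. It is *accurate* if $|v(\theta)-J(\theta)|\le\varepsilon$. The following operation, called a *split*, returns either a triple $(x,L,U)$ or a *vote* for an ideal.

- In case (a) of Lemma 3, read the listed designs and sort the positions by their readings. Let $L$ and $U$ be the sets of designs in the lower and upper $r/2$ positions, and let $x$ be the largest reading in the lower half. Return $(x,L,U)$.
- In case (b), take a minimum vertex cover $Y\cup Z$ of $H(I)$, with $Y\subseteq I$ and $Z\cap I=\varnothing$. By König's theorem it has at most $b$ members. Read them. Let $y^*$ have the largest reading in $Y$ and $z^*$ the smallest in $Z$, omitting either if its set is empty. Read their unread neighbors. If some edge $yz$ with both ends read has $v(y)\ge v(z)$, return $(v(z),\{z\},\{y\})$. Otherwise vote for $I$.

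A split takes at most $4b$ readings. Whatever the readings are, a returned triple satisfies
$$\alpha({\downarrow}L)\ge A/4,\qquad \beta({\uparrow}U)\ge B/4.\tag{5}$$
If all its readings are accurate, then
$$J\le x+\varepsilon\ \text{ on }{\downarrow}L,\qquad J\ge x-\varepsilon\ \text{ on }{\uparrow}U,\qquad\text{and any vote is for }G.\tag{6}$$

Only the last claim needs an argument. If $I\ne G$, Lemma 1(i) gives an edge $yz$ with $J(y)\ge J(z)+4\varepsilon$. Suppose $y\in Y$; the case $z\in Z$ is symmetric. Then $J(y^*)\ge J(y)-2\varepsilon>J(z)$, so $y^*\not\prec z$. Thus $z$ is a neighbor of $y^*$ and is read. Since $v(y)>v(z)$, the split returns a triple and does not vote.

Next we combine splits in a way that tolerates mistakes. Let $\tau_\alpha$ be the $(g+1)$-th smallest value of $\alpha$, and $\tau_\beta$ the $(k-g+1)$-th smallest value of $\beta$. Given a triple, an *$\alpha$-update* halves $\alpha$ on ${\downarrow}L$, recomputes $\tau_\alpha$, and replaces $\alpha$ by $\min(\alpha,\tau_\alpha)$. A *$\beta$-update* does the same with $\beta$, ${\uparrow}U$, and $\tau_\beta$.

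Let $\ell=\lceil\log_2k\rceil$. A *sweep* starts from $\alpha=\beta=1$ and has $35\ell$ rounds. Each round performs a split. A vote is recorded. A triple is passed to a rule, specified later, which makes one $\alpha$-update, makes one $\beta$-update, or records one vote. At the end the sweep outputs

- HIGH, if $\tau_\alpha<2^{-\ell}$;
- otherwise LOW, if $\tau_\beta<2^{-\ell}$;
- otherwise an ideal with the most votes.

*Lemma 4:* Suppose that at most $\ell$ rounds of a sweep are marked faulty, and that every vote in the remaining *clean* rounds is for $G$.

(i) If no clean $\alpha$-update halves the weight of a bad design, the output is not HIGH.

(ii) If no clean $\beta$-update halves the weight of a good design, the output is not LOW.

(iii) If the output is an ideal, it is $G$.

*Proof:* (i) Let $\mu$ be the least $\alpha$-weight of a bad design. Any $g+1$ designs include a bad one, so $\tau_\alpha\ge\mu$ at all times. Taking the minimum with $\tau_\alpha$ therefore leaves $\mu$ unchanged. Only faulty rounds can reduce $\mu$, each by at most a factor of two. Hence $\tau_\alpha\ge2^{-\ell}$. Part (ii) is symmetric.

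(iii) Before an $\alpha$-update, all weights are powers of two and are at most $\tau_\alpha$. Let $X$ consist of ${\downarrow}L$ and the designs of weight below $\tau_\alpha$. If $|X|\ge g+1$, the update halves $\tau_\alpha$. Otherwise some set of $g+1$ lightest designs contains $X$, and by (5) the update reduces $A$ by at least $A/8$.

Neither $A$ nor $\tau_\alpha$ ever increases. So after $u$ such updates,
$$\tau_\alpha^2\le A\tau_\alpha\le k\,(7/8)^u .$$
If the output is an ideal, then $\tau_\alpha\ge2^{-\ell}$, which gives $(8/7)^u\le2^{3\ell}$ and $u\le16\ell$. Likewise there are at most $16\ell$ $\beta$-updates. At least $3\ell$ rounds therefore vote, and at most $\ell$ of these votes are not for $G$. ∎

---

**Algorithm 1** Budget allocation under an arbitrary order

Step 0: Set $n=\big\lceil 32(\sigma/\Delta)^2\big(\log(2^{74}b)+\ell^{-2}\log(1/\delta)\big)\big\rceil$.

Step 1: Define Test$(x_0)$ to be a sweep with its own weights and with $n$ replications per reading. On a triple $(x,L,U)$ it makes an $\alpha$-update if $x\le x_0$, and a $\beta$-update otherwise.

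Step 2: Run a main sweep with $n\ell$ replications per reading. On a triple $(x,L,U)$, call Test$(x)$. Make an $\alpha$-update if the test outputs LOW, and a $\beta$-update if it outputs HIGH. If it outputs an ideal, vote for that ideal.

Step 3: If the main sweep outputs an ideal, return $m$ simplest designs in it. Otherwise return any set.

---

In a test, mark a round faulty if it has an inaccurate reading. Call the test *successful* if at most $\ell$ rounds are faulty. By (6) and Lemma 4, a successful Test$(x_0)$ outputs HIGH only if $J_{(g+1)}\le x_0+\varepsilon$, and LOW only if $J_{(g)}\ge x_0-\varepsilon$. It outputs no ideal other than $G$.

In the main sweep, mark a round faulty if one of its own readings is inaccurate or its test is unsuccessful. Consider a clean round. If its test outputs HIGH, then $J_{(g)}\le x-3\varepsilon$, so by (6) all designs in ${\uparrow}U$ are bad. If it outputs LOW, then $J_{(g+1)}\ge x+3\varepsilon$, so all designs in ${\downarrow}L$ are good. Any vote is for $G$. By Lemma 4, the main sweep outputs $G$ whenever at most $\ell$ of its rounds are faulty.

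It remains to bound the probability of more faults. If each of $35\ell$ rounds is faulty with conditional probability at most $q$ given the past, then more than $\ell$ are faulty with probability at most $2^{35\ell}q^\ell$. A round of a test is faulty with conditional probability at most
$$p=8b\exp\big(-n\Delta^2/(32\sigma^2)\big).$$
A main round is then faulty with conditional probability at most $p^\ell+(2^{35}p)^\ell\le(2^{36}p)^\ell$. So the algorithm fails with probability at most
$$2^{35\ell}(2^{36}p)^{\ell^2}\le(2^{71}p)^{\ell^2}\le\delta .$$
On every run it uses at most $35\ell\,(4bn\ell+35\ell\cdot4bn)=5040\,bn\ell^2$ replications. Together with Lemma 2, this proves our first theorem.

**Theorem 1:** Consider any partial order and any $g$ with $N\ge2$, and let $\Delta\le\sigma$ and $\delta\le1/8$. For all complexities and all $m\le g$,
$$T^*(\delta)\ \le\ c_1\frac{\sigma^2}{\Delta^2}\,b\,\Big[\log\frac1\delta+\log^2k\,\log(2b)\Big],$$
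where $c_1$ is an absolute constant. This budget suffices to identify all of $G$. Under Assumptions 1 and 2,
$$T^*(\delta)\ \ge\ \frac{\sigma^2}{4\Delta^2}\,b\,\log\frac1{2.4\delta}.$$

The two bounds differ by an absolute constant factor once $\log(1/\delta)\ge\log^2k\,\log(2b)$, and by a factor $O(\log^3k)$ in all cases. In particular, under Assumptions 1 and 2, the minimax error probability decays exponentially in the budget at a rate of order $\Delta^2/(b\sigma^2)$.

Algorithm 1 remains valid with any upper bound on $b$ in place of $b$, for example $w$. Given that number, its computations take time polynomial in $k$ and the budget.

### B. The Budget at Every Confidence Level

At moderate $\delta$ two further costs appear. The first is that a procedure must collect a constant fraction of the information in $G$, even if it reports only one design.

*Lemma 5:* Under Assumptions 1 and 2, $\;T_R^*(\delta)\ge\dfrac{\sigma^2}{110\Delta^2}\log N$.

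*Proof:* Take a valid procedure with budget $T$, and put $t=T\Delta^2/\sigma^2$. Number the designs. For $I\in\mathcal I$, let $a=a(I)$ be the first design of least complexity in $I$, and let $Z(I)$ be its set of neighbors in $H(I)$. These determine $I$, because
$$\Theta\setminus I={\uparrow}Z(I)\ \cup\ \{\theta:\theta\succ a\}.$$

Call a design *heavy* if it receives more than $n_0=\lfloor\sigma^2/(16\Delta^2)\rfloor$ replications. At most $16t$ designs are heavy. Fix $z\in Z(I)$ and compare $J_{I,a}$ with $J_{I+z,a}$. Abort the procedure if it requests replication $n_0+1$ of $z$. The two laws of the aborted run have Kullback–Leibler divergence at most $2n_0\Delta^2/\sigma^2\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$.

The event $\{a\in S,\ n(z)\le n_0\}$ has probability at most $\delta$ under $J_{I+z,a}$. So under $J_{I,a}$,
$$\Pr\{z\text{ is not heavy}\}\le2\delta+\tfrac14\le\tfrac12 .\tag{7}$$
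It follows that $|Z(I)|\le32t$.

Now draw $I$ uniformly from $\mathcal I$ and run the procedure on $J_{I,a(I)}$. Let $W$ be the full record of the run. Represent $I$ by the word $(a,z_1,\dots,z_h,\mathrm{end})$, which lists $Z(I)$ in increasing order. Let $\pi$ be the conditional law of a symbol given the preceding symbols. For each $I$, the values $-\log\pi$ of its symbols sum to $\log N$.

Given $W$, we define a sub-probability $\pi_W$ on words, one symbol at a time.

- For the first symbol, mix $\pi$ equally with the point mass at the first design of least complexity in $S$. That design is $a$ whenever $S$ is correct.
- For a later symbol, mix three laws equally. They are $\pi$, the point mass at "end", and the sub-probability that gives $2^{-j}$ to the $j$-th heavy design after the preceding $z$. If there is no preceding $z$, count from the first design.

Say that $a$ is *missed* if $S$ is wrong, and that $z_i$ is missed if it is not heavy. The counts $j$ used for the heavy $z_i$ sum to at most $16t$. Therefore
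$$-\log\pi_W(\text{word})\le(h+2)\log3+16t\log2+\sum_{\text{missed symbols}}(-\log\pi).$$
Given $I$, each symbol is missed with probability at most $1/2$, by (7). Gibbs' inequality then bounds the conditional entropy of $I$ given $W$ by
$$(32t+2)\log3+16t\log2+\tfrac12\log N .$$

The mutual information of $I$ and $W$ is at most the average divergence of the law of $W$ from its law under $J\equiv0$. This is at most $t/2$. Adding the two bounds gives $\log N\le94t+4\log3$. Lemma 2 gives $t\ge0.3$, so $\log N\le110t$. ∎

The second cost is that of counting exactly how many designs beat the simplest candidate.

*Lemma 6:* Under Assumptions 1 and 2, $\;T_R^*(\delta)\ge\dfrac{s\sigma^2}{16\Delta^2}\log\dfrac s{4\delta}$.

*Proof:* Let $Y\subseteq I$ and $Z$ be the two sides of a $K_{s,s}$ in $H(I)$. The ideal $E=I\cup Z$ has size $g+s$, and all members of $Y\cup Z$ are maximal in it. Let $a$ be a simplest design of $E$, and let $D=(Y\cup Z)\setminus\{a\}$.

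Draw a uniform subset $X\subseteq D$ of size $s-1$, and then a uniform $\theta\in D\setminus X$. Note that $|D\setminus X|\ge s$. Let $P_0$ and $P_1$ be the joint laws when a valid procedure with budget $T$ runs on $J_{E\setminus X,a}$ and on $J_{E\setminus(X+\theta),a}$, respectively. Then $P_0\{a\in S\}\le\delta$ and $P_1\{a\in S\}\ge1-\delta$.

Under $P_1$, given the set $X+\theta$ and the run, $\theta$ is uniform on that set of $s$ designs. With $n_0=\lfloor4T/s\rfloor$, Markov's inequality gives $P_1\{n(\theta)\le n_0\}\ge3/4$.

Generate all potential replications in advance. Let $\lambda_\theta$ be the likelihood ratio of mean $\Delta$ to mean $-\Delta$ for the first $n_0$ replications of $\theta$, and let $\bar\lambda$ be the average of these ratios over $D\setminus X$. Under $P_0$, given $X$, they are independent with mean $1$ and second moment $e^{4n_0\Delta^2/\sigma^2}$.

The event $\{a\in S,\ n(\theta)\le n_0\}$ depends on the replications of $\theta$ only through the first $n_0$. Hence, by a change of measure and the Cauchy–Schwarz inequality,
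$$\tfrac34-\delta\ \le\ P_1\{a\in S,\ n(\theta)\le n_0\}\ \le\ \mathrm E_0\big[\bar\lambda\,\mathbf 1\{a\in S\}\big]\ \le\ \sqrt{\delta\big(1+e^{4n_0\Delta^2/\sigma^2}/s\big)} .$$
For $\delta\le1/8$ this forces $e^{4n_0\Delta^2/\sigma^2}\ge s/(4\delta)$, and the claim follows. ∎

The corresponding upper bound searches along one chain at a time. From here on, $\varepsilon$ is a free tolerance.

*Lemma 7:* Suppose $h$ designs have performances $\mu_1\le\dots\le\mu_h$, and put $\mu_0=-\infty$ and $\mu_{h+1}=\infty$. Given $x$, $\varepsilon>0$, and $0<\eta\le1/2$, a procedure with a hard budget of $O\big((1+\sigma^2/\varepsilon^2)\log((h+1)/\eta)\big)$ returns $i\in\{0,\dots,h\}$ such that, with probability at least $1-\eta$,
$$\mu_i<x+\varepsilon\qquad\text{and}\qquad\mu_{i+1}>x-\varepsilon .$$

*Proof:* Use readings of $\lceil160\sigma^2/\varepsilon^2\rceil$ replications. Call a reading *low* if it is at most $x-\varepsilon/2$, *high* if it is at least $x+\varepsilon/2$, and *near* otherwise. Indices $0$ and $h+1$ are low and high without simulation. If the error of a reading is below $\varepsilon/2$, the three outcomes imply $\mu<x$, $\mu>x$, and $|\mu-x|<\varepsilon$, respectively.

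Form a balanced binary tree of subintervals of $\{0,\dots,h\}$, and attach an infinite path of copies below each leaf. Starting at the root, take $u=2\lceil\log_2(h+1)\rceil+\lceil\log_2(1/\eta)\rceil$ steps. At a node $[i,i']$, read designs $i$ and $i'+1$. Unless they are low and high respectively, move to the parent. Otherwise move down. If the children are $[i,j-1]$ and $[j,i']$, read $j$ and choose the second child exactly when $j$ is low.

A step contains a reading with error at least $\varepsilon/2$ with conditional probability at most $6e^{-20}<2^{-24}$. So, with probability at least $1-2^{-u}\ge 1-\eta$, fewer than $u/12$ steps contain one. Assume this event.

If at least $u/6$ steps have a near reading, record one near index from each and return a median. More than half of the recorded indices have $|\mu-x|<\varepsilon$. By monotonicity the median does too, so it is a valid answer.

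Otherwise fewer than $u/4$ steps have a large error or a near reading. Let $i^*$ be the number of the $h$ designs with $\mu<x$. Every other step moves one edge toward the node at depth $u$ below the leaf $i^*$. The final distance to that node is less than $u/2$, so the walk ends at a copy of $i^*$. Return the left end of the final node. ∎

By Dilworth's theorem, $\Theta$ can be partitioned into $w$ chains. Let $Q=\lfloor N^{1/w}\rfloor+1$. The routine Count$(x,\varepsilon,\eta)$ keeps two disjoint sets $K={\downarrow}K$ and $O={\uparrow}O$, both initially empty. While $|K|<g$ and $|O|\le k-g$, the family
$$\mathcal V=\{I\in\mathcal I:\ K\subseteq I\subseteq\Theta\setminus O\}$$
is nonempty, and the routine repeats the following three operations.

1. Choose a chain that has designs outside $K\cup O$, and list those designs as $y_1\prec\dots\prec y_h$. For $I\in\mathcal V$, let $d(I)$ be the number of them in $I$.
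2. For $j=1,\dots,Q-1$, let $d_j$ be the least $d$ such that at least a fraction $j/Q$ of $\mathcal V$ has $d(I)\le d$. Mark the indices $0$ and $h+1$, and all $d_j$ and $d_j+1$.
3. Apply Lemma 7, with error probability $\eta/(2w)$, to the marked designs. Its answer specifies consecutive marked indices $i<i'$. Add ${\downarrow}y_i$ to $K$ if $i\ge1$, and add ${\uparrow}y_{i'}$ to $O$ if $i'\le h$.

The sets stay disjoint, because $y_i\notin O$, $y_{i'}\notin K$, and $y_i\prec y_{i'}$. Every ideal remaining in $\mathcal V$ has $i\le d(I)<i'$.

If $i'=i+1$, the whole chain now lies in $K\cup O$. Otherwise no $d_j$ lies in $[i,i')$, so at most a fraction $1/Q$ of $\mathcal V$ remains. Since $Q^w>N$, each alternative occurs at most $w$ times. The routine therefore makes at most $2w$ searches, each on at most $2Q$ designs. Its cost on every run is
$$O\Big((1+\sigma^2/\varepsilon^2)\big[\log N+w\log(w/\eta)\big]\Big).\tag{8}$$

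With probability at least $1-\eta$, we have $J<x+\varepsilon$ on $K$ and $J>x-\varepsilon$ on $O$. On this event, ending with $|K|\ge g$ implies $J_{(g)}<x+\varepsilon$. Ending with $|O|>k-g$ implies $J_{(g)}>x-\varepsilon$.

---

**Algorithm 2** Budget allocation by chain searches

Step 0: Let $[x_-,x_+]$ be the known interval of length $R$.

Step 1: If $x_+-x_-\le\Delta/2$, go to Step 3.

Step 2: Run Count at the midpoint $x$, with $\varepsilon=(x_+-x_-)/4$. If it ends with $|K|\ge g$, set $x_+=x+\varepsilon$. Otherwise set $x_-=x-\varepsilon$. Go to Step 1.

Step 3: Run Count with $x=x_++\Delta/4$ and $\varepsilon=\Delta/4$. If $|K|=g$, return $m$ simplest designs of $K$. Otherwise return any set.

---

Step 2 multiplies the length of the interval by $3/4$, so the number of calls is known in advance and is $O(\log(R/\Delta))$. Number the calls $j=0,1,\dots$ backward from the last, and give call $j$ the error probability $\eta=2^{-j-1}\delta$.

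Suppose all calls succeed. Then the interval always contains $J_{(g)}$. In Step 3 we have $J_{(g)}\le x_+$ and $J_{(g+1)}\ge x_++\Delta/2$. Thus $K$ contains only good designs and $O$ only bad ones, so the routine ends with $K=G$.

In call $j$, $\varepsilon$ is at least a constant times $(4/3)^j\Delta$. Summing (8) over $j$ gives the upper bound below. Lemmas 5 and 6 give the lower bound.

**Theorem 2:** Consider any partial order and any $g$ with $N\ge2$, and let $\Delta\le\sigma$, $\delta\le1/8$, and $R\ge2\Delta$. For all complexities and all $m\le g$,
$$T_R^*(\delta)\le c_2\Big[\frac{\sigma^2}{\Delta^2}+\log^2\frac R\Delta\Big]\Big[\log N+w\log\frac w\delta\Big].$$
Under Assumptions 1 and 2,
$$T_R^*(\delta)\ge c_3\frac{\sigma^2}{\Delta^2}\Big[\log N+s\log\frac s\delta\Big].$$
Here $c_2$ and $c_3$ are positive absolute constants.

We write $\asymp$ for equality up to absolute constant factors.

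**Corollary 1:** Let $m=1$, let Assumptions 1 and 2 hold, and let $\Delta\le\sigma$, $\delta\le1/8$, and $2\Delta\le R\le\Delta e^{\sigma/\Delta}$. For every partial order of width $w\ge2$,
$$\max_g T_R^*(\delta)\ \asymp\ \frac{\sigma^2}{\Delta^2}\Big[\max_g\log N+w\log\frac w\delta\Big].$$

*Proof:* By Theorem 2 it suffices to find one $g$ with $s\ge\lfloor w/2\rfloor$. Let $X$ be a largest antichain, and obtain $I$ from ${\downarrow}X$ by removing $\lfloor w/2\rfloor$ members of $X$. With $g=|I|$, every remaining member of $X$ is adjacent in $H(I)$ to every removed one. ∎

## IV. Examples

We evaluate the bounds analytically for three orders. Assumptions 1 and 2 are in force except where a remark drops them.

### A. Academic Examples

1) *No prior knowledge.* Here $H(I)=K_{g,k-g}$, so $b=\max(g,k-g)$ is of order $k$. Assumption 1 is vacuous.

2) *Two resources.* Let $\Theta=\{1,\dots,M\}^2$ have the coordinatewise order, with $2\le g<M$. Ideals of size $g$ or $g+1$ correspond to integer partitions. A partition with $d$ distinct part sizes has $d$ maximal cells and at most $d+1$ minimal cells outside it. For either size the largest possible $d$ is $\sqrt{2g}+O(1)$. By (2) and Lemma 1(ii), $b=\sqrt{2g}+O(1)$. The minimax error exponent thus has order $\Delta^2/(\sigma^2\sqrt g)$, whatever the value of $M$.

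### B. Families of Designs

Suppose there are $F\ge2$ families, each a chain of $M\ge2$ designs, with no known relation between families. Let $F\le g\le FM/2$. The smoke detection problem of [1] has this structure, with $16$ deployments, $4$ radii, and $g=20$. Its complexities and its choices $m=19,20$ satisfy Assumptions 1 and 2.

Some ideal of size $g$ cuts every chain properly. Its exchange graph has a perfect matching, so $b=w=F$. Some ideal of size $g+\lfloor F/2\rfloor$ meets every chain. Removing $\lfloor F/2\rfloor$ of its maximal designs shows that $s\ge\lfloor F/2\rfloor$.

We have $N\le\binom{g+F-1}{F-1}\le(2eg/F)^F$. For a lower bound, spread the $g$ designs as evenly as possible, pair the chains, and move between $0$ and $\lfloor g/F\rfloor$ designs within each pair. This gives $N\ge(g/F)^{\lfloor F/2\rfloor}$. For $2\Delta\le R\le\Delta e^{\sigma/\Delta}$, Theorem 2 now yields
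$$T_R^*(\delta)\ \asymp\ \frac{\sigma^2}{\Delta^2}\,F\log\frac g\delta .\tag{9}$$

Remark 1. The budget in (9) does not depend on $M$. If the order is not known, Lemma 2 shows that at least a constant times $(\sigma/\Delta)^2FM\log(1/\delta)$ replications are needed.

Remark 2. Take $g=k/2$ in (9). Then a term of order $b\log k$ is necessary at constant $\delta$. So the additive term in Theorem 1 cannot be removed, although its logarithmic factors may not be optimal.

Remark 3. Neither assumption can be dropped from the lower bounds. If $m=1$ and the unique simplest design precedes all others, no simulation is needed. If there is no order, all complexities are equal, $m=1$, and $g=k-1$, then comparing any two designs suffices, although $b=k-1$.

Remark 4. The upper bounds use only Gaussian-type tail bounds for averages. They hold for independent $\sigma$-sub-Gaussian noise whose law may depend on the design, which includes the binary outputs of the smoke detection problem. The lower bounds are proved for Gaussian noise.

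## V. Conclusion

For Gaussian noise and an indifference zone, the exchange number acts as the effective number of designs under any known partial order. When simpler is worse and at most $m$ designs share a complexity, it determines the minimax budget within a constant factor at high confidence, and within a factor $O(\log^3k)$ at every $\delta\le1/8$. In this worst-case sense, aiming at the whole top-$g$ set loses little, while ignoring the order can lose a great deal.

These results do not rule out larger savings on particular instances. The constants are large and were not optimized, and Algorithm 2 counts ideals, which may be expensive for a general order. It remains open to find the exact dependence on $k$ in Theorem 1, and to characterize the budget when simpler is better or when many designs share a complexity.
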